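\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\catalog}{\mathcal{C}}
\newcommand{\requests}{\mathcal{R}}
\newcommand{\servers}{\mathcal{S}}
\newcommand{\pathset}{\mathcal{P}}
\newcommand{\SR}{\mathtt{SR}}
\newcommand{\Cf}{C_{\mathtt{frac}}}
\newcommand{\Ce}{C_{\emptyset}}

\title{Joint Routing and Caching with Routing Cost Guarantees\\for Networks with Bounded Detours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the joint choice of routes and cache contents in a caching network. Ioannidis and Yeh approximate the caching gain of this problem within $1-1/e$, and ask for guarantees on the routing cost itself. We give such guarantees for instances with \emph{$(\theta,\kappa)$-bounded detours}, where $\theta,\kappa\geq1$. This is a relaxed triangle inequality between requests that can share a cache. It holds with $\theta=1$ when routing is unrestricted and the two directions of each link differ in cost by a factor of at most $\kappa$. Let $\beta=\theta+\kappa+\max\{0,4-\kappa\}/3$. On such instances, a deterministic polynomial-time auction respects all cache capacities and has routing cost at most $(1+\varepsilon)\beta$ times the fractional optimum. Under Poisson requests of unknown rates, a distributed, adaptive version almost surely stays within a factor $\beta$ from some time on. For $\kappa\geq4$, the factor $\beta=\theta+\kappa$ is exactly the integrality gap of this class of instances. Attaining any ratio below $1+(\theta+\kappa)/e$ is NP-hard.
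\end{abstract}

\section{Introduction}

The cost of delivering content depends on where copies are kept and on how requests find them. A \emph{caching network} models both decisions. Each item has designated servers that always hold it, and other nodes may keep copies in caches of limited size. A request travels until it meets a copy, and the network pays for each link that the response crosses on its way back. The operator chooses cache contents and routes so as to make this \emph{routing cost} small.

Ioannidis and Yeh~\cite{IY17} showed that the two decisions should be made together. They gave an offline algorithm and a distributed, adaptive one, each with a $1-1/e$ guarantee. That guarantee concerns the \emph{caching gain}, which is the difference between a large constant and the routing cost. It can say very little about the cost. If every request has at least three paths, it is met by leaving all caches empty and using shortest paths (Section~\ref{sec:gain}). Ioannidis and Yeh leave guarantees on the routing cost as an open question.

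Such guarantees are known when access costs form a metric, as they do if links are symmetric and every route is allowed~\cite{BRS08,Swamy16,KLS18,Ete26}. The algorithms in these works are centralized and need the demand as input. The model of~\cite{IY17}, in contrast, has asymmetric links, prescribed paths, and unknown demand. This leaves two questions. First, \emph{how well can the routing cost be approximated as a network departs from the metric case}? Second, \emph{can nodes reach the same guarantee on their own, by exchanging messages and observing requests}?

We measure the departure from a metric by two numbers $\theta,\kappa\geq1$. Suppose that two requests for an item can both use some cache. Detours are \emph{$(\theta,\kappa)$-bounded} if the first request can then reach any copy at the cost paid by the second, plus $\theta$ times its own distance to the shared cache, plus $\kappa$ times the distance of the second request to it. Every instance with positive link weights has this property for some finite $\theta$ and $\kappa$. Writing $x^+=\max\{x,0\}$, let
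\begin{equation}\label{eq:beta}
\beta=\theta+\kappa+(4-\kappa)^+/3 .
\end{equation}
For instances with $(\theta,\kappa)$-bounded detours, our results are these.
\begin{itemize}
\item We give a deterministic polynomial-time algorithm whose \emph{routing cost} is at most $(1+\varepsilon)\beta$ times the optimum, even if the optimum may store fractions of items. The algorithm uses no extra storage and does not need to know $\theta$ or $\kappa$.
\item We give a \emph{distributed, adaptive} version for Poisson requests of unknown rates. Almost surely, its cost is eventually within a factor $\beta$ of the same optimum. Both algorithms apply to source routing and to hop-by-hop routing.
\item We show that the integrality gap of this class is at least $\theta+\kappa$. Against the fractional optimum, our factor is therefore \emph{the best possible for $\kappa\geq4$}, and within an additive $1$ of it for all $\kappa$.
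\item We show that any ratio below $1+(\theta+\kappa)/e$ is NP-hard to attain. Unless $\mathrm{P}=\mathrm{NP}$, the best polynomial-time ratio is thus $\Theta(\theta+\kappa)$, and no constant ratio holds for all caching networks.
\end{itemize}
For example, if routing is unrestricted and link asymmetry is at most $\kappa\geq4$, our ratio is $\kappa+1+\varepsilon$. Symmetrizing the links and applying the best metric algorithm that we know from the literature~\cite{Ete26} gives $(1+2e)\kappa\approx6.44\kappa$.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the algorithms and their guarantees, and Section~\ref{sec:conclusions} lists open problems. Proofs are in the appendices.

\section{Related Work}\label{sec:related}

Shanmugam et al.~\cite{Shan13} and Ioannidis and Yeh~\cite{IY16} obtain $1-1/e$ guarantees for the savings due to caching, in bipartite networks and under fixed multi-hop routing, respectively. The paper~\cite{IY17} adds routing decisions, and we adopt its model. Xie et al.~\cite{Xie23} study the complexity of joint caching and routing with and without link capacities, and approximate several special cases. Their guarantee for uncapacitated links also concerns savings.

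The closest results on cost are those for \emph{metric data placement}, where a request may use any cache and access costs form a metric. Baev, Rajaraman, and Swamy~\cite{BRS08} give a $10$-approximation. Through the more general matroid median problem, the ratio was lowered to $8$ by Swamy~\cite{Swamy16} and to $7.081$ by Krishnaswamy, Li, and Sandeep~\cite{KLS18}. Etesami~\cite{Ete26} recently obtained $1+2e$. All four works round a linear program centrally, and some also allow installation costs, which we do not consider. For metric $k$-median, which has a single cardinality constraint, a recent preprint~\cite{OpenAI26} gives the ratio $1+2/e+\varepsilon$.

Etesami~\cite{Ete22} studies distributed data placement without the metric assumption. He analyzes Glauber dynamics, as well as an auction in which items buy cache space and charge their clients. Our auction has the same buyers and sellers. The guarantee of his auction depends on the ratio of revenue to social welfare in its outcome, whereas ours depends only on $\theta$ and $\kappa$.

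Our algorithm combines several known ideas. Raising a price slightly whenever a good changes hands comes from Kelso and Crawford~\cite{KC82} and Bertsekas~\cite{Bert88}. Buyers who never return a good voluntarily appear in the work of Fu, Kleinberg, and Lavi~\cite{FKL12}. Our thresholds follow the dual ascent of Jain and Vazirani~\cite{JV01} and the radii of Mettu and Plaxton~\cite{MP03}. Bids by clients who are already served, and dual fitting over clients ordered in time, are due to Jain et al.~\cite{JMMSV03}. Doubled distances in bids are used by Cohen-Addad et al.~\cite{CGLSS25}. The difficulty in our setting is that evictions make a request's distance to its nearest copy go up as well as down. Lemma~\ref{lem:key} deals with this.

\section{Model}\label{sec:model}

\subsection{Network and Requests}

The network is a directed graph $G(V,E)$ in which every edge has a reverse edge. Sending an item over $(u,v)$ costs $w_{uv}\geq0$, and $w_{uv}$ may differ from $w_{vu}$. Items belong to a catalog $\catalog$ and have equal size. Item $i$ is always available at its designated servers $\servers_i\subseteq V$. Node $v$ has a cache of $c_v\in\{0,\ldots,|\catalog|\}$ \emph{cells}, each holding one item. We write $V_c=\{v:c_v\geq1\}$ and $N=\sum_vc_v$, and assume $N\geq1$.

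A request $j=(i,s)$ asks for item $i$ at source $s$. Requests of type $j$ form a Poisson process of rate $\lambda_j>0$. The set of request types is $\requests$, and $\requests_i$ contains those for item $i$. In statements about running time, all input numbers are rational.

\begin{table}[t]
\centering\small
\begin{tabular}{ll}
\hline
$V_c$, $N$ & Nodes that have a cache; total number of cells\\
$\requests_i$, $\lambda_j$ & Requests for item $i$; rate of request $j$\\
$D_j$ & Cost of serving $j$ from its nearest server\\
$d_j(v)$, $d_j(X)$ & Cost of serving $j$ given a copy at $v$; given caching strategy $X$\\
$C(X)$, $\Ce$ & Routing cost under $X$; under empty caches\\
$C^*$, $\Cf$ & Optimal cost; optimal fractional cost\\
$\theta$, $\kappa$, $\beta$ & Detour parameters; the factor \eqref{eq:beta}\\
$q_v$, $t_{vi}$, $a_j$ & Asking price, threshold, and level in the auction\\
\hline
\end{tabular}
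\caption{Main notation.}
\end{table}

\subsection{Caching and Source Routing Strategies}

A caching strategy is a matrix $X\in\{0,1\}^{|V|\times|\catalog|}$ with $\sum_ix_{vi}\leq c_v$ for all $v$. Filling unused cells never increases the cost, so these constraints can be made equalities, as in~\cite{IY17}.

Request $j=(i,s)$ has a nonempty set $\pathset_j$ of paths. Each starts at $s$ and ends on first reaching $\servers_i$. Paths are simple in~\cite{IY17}; we do not need this and allow them to revisit nodes. A routing strategy $r$ selects one path per request. The request stops at the first node of that path that holds $i$. If this is the $k$-th node of path $p$, the response incurs the \emph{prefix cost} $\sum_{l<k}w_{p_{l+1}p_l}$. The routing cost $C_{\SR}(r,X)$ is the sum of these costs, weighted by the rates $\lambda_j$.

Let $D_j$ be the least cost of a whole path in $\pathset_j$. Let $d_j(v)$ be the smaller of $D_j$ and the least cost of a prefix that ends at $v$, with $d_j(v)=D_j$ if there is no such prefix. Note that $d_j(v)=D_j$ for $v\in\servers_i$. Given $X$, the best routing sends every request to its nearest replica (RNR), which costs
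\begin{equation}\label{eq:cost}
C(X)=\sum_{j\in\requests}\lambda_jd_j(X),\qquad\text{where } d_j(X)=\min\{d_j(v): x_{vi}=1\text{ or }v\in\servers_i\}\text{ for }j\in\requests_i .
\end{equation}
The jointly optimal cost is therefore $C^*=\min_{r,X}C_{\SR}(r,X)=\min_XC(X)$. We write $\Ce=\sum_j\lambda_jD_j$ for the cost under empty caches.

\subsection{Fractional Caching}

Our benchmark is the standard relaxation~\cite{BRS08}. Node $v$ stores a fraction $\xi_{vi}$ of item $i$, and request $j$ fetches a fraction $z_{jv}$ from $v$:
\begin{subequations}\label{eq:lp}
\begin{align}
\text{Minimize:}\quad&\sum_{j\in\requests}\lambda_j\Big[\sum_{v\in V_c}z_{jv}d_j(v)+\Big(1-\sum_{v\in V_c}z_{jv}\Big)D_j\Big]\\
\text{subj.\ to:}\quad&0\leq z_{jv}\leq\xi_{vi},\quad\textstyle\sum_{v'}z_{jv'}\leq1,\qquad i\in\catalog,\ j\in\requests_i,\ v\in V_c,\\
&0\leq\xi_{vi}\leq1,\quad\textstyle\sum_{i'}\xi_{vi'}\leq c_v,\qquad i\in\catalog,\ v\in V_c.
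\end{align}
\end{subequations}
Its optimal value $\Cf$ is at most $C^*$. The \emph{integrality gap} of a class of instances is the supremum of $C^*/\Cf$ over its members with $\Cf>0$.

\subsection{Bounded Detours}

Let $\theta,\kappa\geq1$. An instance has \emph{$(\theta,\kappa)$-bounded detours} if
\begin{equation}\label{eq:detour}
d_j(v)\leq\theta\,d_j(u)+\kappa\,d_{j'}(u)+d_{j'}(v)
\end{equation}
for every item $i$, all $j,j'\in\requests_i$, every $v\in V_c\cup\servers_i$, and every $u\in V_c$ such that $d_j(u)<D_j$ and $d_{j'}(u)<D_{j'}$. The three terms correspond to going from $j$ to the shared cache $u$, from there back to $j'$, and then on to $v$.

The condition does not involve the rates, and it is trivial for $j=j'$. If all weights are at least $w_{\min}>0$, it holds with $\theta=\kappa=\max\{1,\max_jD_j/w_{\min}\}$, because distinct requests for an item have distinct sources.

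Much smaller parameters hold when routes are plentiful. We say that routing is \emph{unrestricted} if each item $i$ has a subgraph $H_i$ of $G$, closed under reversing edges, such that $\pathset_{(i,s)}$ consists of all paths in $H_i$, simple or not, that start at $s$ and end on first reaching $\servers_i$. The main example is $H_i=G$, where a request may visit any cache. The network has \emph{asymmetry at most $\kappa$} if $w_{uv}\leq\kappa w_{vu}$ for all $(u,v)\in E$.

\begin{lemma}\label{lem:unrestricted}
Under unrestricted routing, a network with asymmetry at most $\kappa$ has $(1,\kappa)$-bounded detours.
\end{lemma}
The proof is in Appendix~\ref{app:other}.

\subsection{Offline and Online Settings}

An offline algorithm receives the whole instance. In the online setting, as in~\cite{IY17}, the rates are unknown and time is divided into slots of length $T$. Within a slot, nodes exchange control messages, which travel along request paths and back. Strategies change only between slots. Control messages and the reloading of caches are not counted in the routing cost.

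\section{Main Results}\label{sec:main}

\subsection{Cost Is Harder to Approximate than Gain}\label{sec:gain}

The caching gain of~\cite{IY17} is $F_{\SR}(r,X)=C^0_{\SR}-C_{\SR}(r,X)$, where $C^0_{\SR}$ is the rate-weighted total cost of \emph{all} paths of all requests. If each request has at least three paths, then $C^0_{\SR}\geq3\Ce$. Every $X$, with RNR routing, then has gain at least $C^0_{\SR}-\Ce\geq\frac23C^0_{\SR}$. This is already a $1-1/e$ fraction of the optimal gain. The routing cost behaves differently.

\begin{theorem}\label{thm:hard}
Fix rational $\theta,\kappa\geq1$. On instances with $(\theta,\kappa)$-bounded detours, it is NP-hard to approximate $C^*$ within any constant factor smaller than $1+(\theta+\kappa)/e$. For $\theta=1$, this holds even under unrestricted routing with $H_i=G$ and asymmetry at most $\kappa$.
\end{theorem}

The proof, in Appendix~\ref{app:hard}, adapts the coverage reduction of Guha and Khuller~\cite{GK99}. The theorem shows that a polynomial-time guarantee on the cost must grow linearly with $\theta+\kappa$, unless $\mathrm{P}=\mathrm{NP}$.

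\subsection{Offline Source Routing}

Our main theorem attains this rate of growth.

\begin{theorem}\label{thm:offline}
There is a deterministic algorithm that, given an instance and $\varepsilon\in(0,1]$, returns a feasible strategy $(r,X)$ in time polynomial in the input size and $1/\varepsilon$. If the instance has $(\theta,\kappa)$-bounded detours, then
\[
C_{\SR}(r,X)\leq(1+\varepsilon)\,\beta\,\Cf\leq(1+\varepsilon)\,\beta\,C^*,
\]
where $\beta$ is given by \eqref{eq:beta}.
\end{theorem}

The proof is in Appendix~\ref{app:offline}. The bound can be combined with that of~\cite{IY17}. Gain and cost sum to a constant, so the cheaper of the two algorithms' outputs satisfies both guarantees.

\medskip\noindent\textbf{Algorithm Overview.}
The algorithm is an auction with parameters $\delta\in(0,1]$ and $\mu>0$. It keeps a caching strategy $X$ and a price for each cell. At first all cells are empty and have price $0$. A round has four steps, the first three of which use the state at the start of the round.
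\begin{enumerate}
\item \textbf{Asking Prices.} Each $v\in V_c$ asks $q_v=\pi+\delta\max\{\mu,\pi\}$, where $\pi$ is the lowest price of its cells.
\item \textbf{Thresholds.} For each item $i$, node $v$ finds the least $t\geq0$ such that
\begin{equation}\label{eq:threshold}
\sum_{j\in\requests_i}\lambda_j\big(\min\{t,d_j(X)\}-2d_j(v)\big)^+\geq q_v .
\end{equation}
This is the \emph{threshold} $t_{vi}$. If there is no such $t$, then $t_{vi}=\infty$.
\item \textbf{Votes.} A node $v\in V_c$ is a \emph{candidate} of request $j\in\requests_i$ if $2d_j(v)<d_j(X)$. A request with candidates votes for the one with the least threshold $t_{vi}$, breaking ties by node index. Node $v$ is \emph{elected} for item $i$ if $t_{vi}<\infty$ and $v$ gets the vote of every $j\in\requests_i$ that has $v$ as a candidate.
\item \textbf{Sales.} Each node $v$ that is elected for some item picks one such item. It stores the item in its cheapest cell, evicts the occupant if there is one, and raises the price of that cell to $q_v$.
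\end{enumerate}
An item loses a cell only by eviction, so every cell with a positive price is occupied. Algorithm~\ref{alg:auction} summarizes the procedure.

\begin{algorithm}[t]
\caption{\textsc{Cache Auction}$(\delta,\mu)$}\label{alg:auction}
\begin{algorithmic}[1]
\STATE Empty all cells and set their prices to $0$.
\REPEAT
\STATE Each $v\in V_c$ computes $q_v$ and its thresholds $t_{vi}$ from \eqref{eq:threshold}.
\STATE Each request votes for its candidate of least threshold.
\STATE Each elected node $v$ sells its cheapest cell at price $q_v$ to one item for which it is elected.
\UNTIL{all thresholds computed in this round are infinite}
\RETURN $X$, with RNR routing.
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Convergence and Cost.}
Theorem~\ref{thm:offline} and its online counterpart both follow from the next lemma.

\begin{lemma}\label{lem:auction}
On every instance, Algorithm~\ref{alg:auction} stops within $O\big(N\delta^{-1}\log(2+\Ce/\mu)\big)$ rounds. Suppose further that detours are $(\theta,\kappa)$-bounded, that $N\delta<1$, and that every positive value $\lambda_jd_j(v)$, $j\in\requests$, $v\in V$, is at least $\mu$. Then the output satisfies $C(X)\leq\beta\,\Cf/(1-N\delta)$.
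\end{lemma}

To prove it, we charge the price of each copy that is still cached to the requests that bought it. We then show that these charges give a feasible dual solution of \eqref{eq:lp}, scaled by $\beta$. The factor $2$ in \eqref{eq:threshold} is what removes the additive term from $\beta$ for $\kappa\geq4$. A request that buys a distant copy pays correspondingly less, while a request that buys a nearby copy limits what its neighbors can pay later.

\medskip\noindent\textbf{Integral versus Fractional Caching.}
For $\kappa\geq4$, no algorithm has a better factor against $\Cf$, whatever its running time.

\begin{theorem}\label{thm:gap}
For all $\theta,\kappa\geq1$, the integrality gap of the instances with $(\theta,\kappa)$-bounded detours lies between $\theta+\kappa$ and $\beta$. In particular, it equals $\theta+\kappa$ when $\kappa\geq4$. For $\theta=1$, the same holds for the networks with asymmetry at most $\kappa$ and unrestricted routing over item-specific subgraphs $H_i$.
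\end{theorem}

The lower bound, proved in Appendix~\ref{app:gap}, couples many copies of the familiar star example for $k$-median (see, e.g.,~\cite{LS16}).

\subsection{Online Source Routing}

The auction needs no coordinator, so the network can run it on observed request counts.

\begin{theorem}\label{thm:online}
There is a distributed, adaptive algorithm, which does not know the rates, $\theta$, or $\kappa$, with the following property. On every instance with $(\theta,\kappa)$-bounded detours there is, with probability one, a finite $k_0$ such that the strategies used in slot $k$ satisfy
\[
C_{\SR}(r^{(k)},X^{(k)})\leq\beta\,\Cf\qquad\text{for all }k\geq k_0 .
\]
Moreover, $\limsup_{k\to\infty}\mathbb{E}[C_{\SR}(r^{(k)},X^{(k)})]\leq\beta\,\Cf$.
\end{theorem}

\noindent\textbf{Control Messages.}
One round of the auction takes three exchanges for each request type $j$. First, the source sends probes along the paths in $\pathset_j$. The probes add up link weights and report the first copy they meet, so the source learns $d_j(X)$. Second, it sends probes that carry its rate and $d_j(X)$, and that stop once their accumulated weight reaches $d_j(X)/2$. Each candidate $v$ learns $d_j(v)$ as the least weight it sees. Only requests that have $v$ as a candidate contribute to \eqref{eq:threshold}, so $v$ can compute its thresholds and send them back. Third, the source tells its candidates how it votes. Each node then makes its own sale.

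\medskip\noindent\textbf{Adaptation.}
Slots are grouped into epochs $m=0,1,2,\ldots$, where epoch $m$ has $4^m$ slots. In epoch $m\geq1$, the nodes run a fresh auction, one round per slot, with $\delta=2^{-m}$ and $\mu=1$. In place of $\lambda_j$, each source uses the number of requests of type $j$ that it saw in epoch $m-1$. The auction acts on tentative cache contents, which are only item names. Nodes need not detect termination, because the state stops changing once all thresholds are infinite.

When the epoch ends, caches load their tentative contents and sources switch to RNR routing. These strategies serve the requests of epoch $m+1$. Epochs $0$ and $1$ use arbitrary cache contents with RNR routing. Caches are thus reloaded only $O(\log k)$ times in $k$ slots. Theorem~\ref{thm:online} is proved in Appendix~\ref{app:online}.

\subsection{Hop-by-Hop and Unrestricted Routing}

In the hop-by-hop model of~\cite{IY17}, each item $i$ has an acyclic subgraph $G^{(i)}$ whose sinks are $\servers_i$. Every other node picks one next hop in $G^{(i)}$, regardless of where a request came from. We define $d_j$, $\Cf$, and bounded detours by taking $\pathset_{(i,s)}$ to be all paths in $G^{(i)}$ from $s$ to a sink.

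\begin{corollary}\label{cor:other}
Theorems~\ref{thm:offline} and~\ref{thm:online} hold in each of the following settings, with an offline running time that does not depend on the number of paths:
\begin{enumerate}
\item[(a)] hop-by-hop routing with $(\theta,\kappa)$-bounded detours;
\item[(b)] unrestricted routing with asymmetry at most $\kappa$, where $\beta=\max\{\kappa+1,(2\kappa+7)/3\}$.
\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{app:other}. By comparison, the running time bound for hop-by-hop routing in~\cite{IY17} is polynomial in the number of paths, which can be exponential in $|V|$.

\section{Conclusions}\label{sec:conclusions}

Under $(\theta,\kappa)$-bounded detours, the routing cost can be approximated within a factor linear in $\theta+\kappa$, both offline and by a distributed, adaptive protocol. For $\kappa\geq4$, the factor equals the integrality gap. We have not determined the gap for $\kappa<4$, which includes symmetric networks, or for unrestricted routing in which all items share one graph. It is also open whether a stronger relaxation can bring the ratio closer to the hardness bound $1+(\theta+\kappa)/e$. Finally, our results are analytical, and the convergence speed of the auction on real topologies remains to be measured.

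\appendix

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We use the following theorem of Feige~\cite[Theorem~5.3 and its proof]{Feige98}. For every fixed $\eta\in(0,1/e)$, given $m$ subsets of an $n$-element universe and an integer $k\leq m$, it is NP-hard to distinguish two cases. In the first, some $k$ of the sets cover the universe. In the second, any $k$ sets cover at most $(1-1/e+\eta)n$ elements. We may assume that each element lies in some set.

Let $\Gamma=\theta+\kappa$, $\nu=\eta/(m\Gamma)$, and $W=n(1+\Gamma)/\nu$. Create a node of capacity $1$ for each set. Create nodes of capacity $0$ for the elements, and three more called $y$, $s_0$, and $s_1$. Join each element to the sets containing it, with weight $1$ from set to element and $\Gamma-1$ in the other direction. Join every set to $y$ and to $s_0$ with weight $\Gamma$, and to $s_1$ with weight $W$, in both directions.

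Item $0$ has server $s_0$. Every element requests it at rate $1$, over the paths $(\text{element},\text{set},s_0)$. There are $m-k$ further items with server $s_1$. Node $y$ requests each at rate $\nu$, over the paths $(y,\text{set},s_1)$.

Only item $0$ has more than one request. For its requests, $d_j(v)\in[1,1+\Gamma]$ at every cache and at $s_0$. Hence \eqref{eq:detour} holds.

If $k$ sets cover the universe, store item $0$ at these sets and the other items at the remaining ones. The cost is at most $n+\eta$. Now consider the second case. If some item other than $0$ is not cached, the cost is at least $\nu W=n(1+\Gamma)$. Otherwise at most $k$ sets hold item $0$. A covered element pays $1$ and an uncovered one pays $1+\Gamma$. Either way, the cost is at least $n\big(1+\Gamma(1/e-\eta)\big)$. Letting $\eta$ be small proves the first claim.

For $\theta=1$, the network has asymmetry $\Gamma-1=\kappa$. Suppose that all paths in $G$ are allowed. It still costs an element at least $1$ to reach any set, and at least $1+\Gamma$ to reach $s_0$ or a set that does not contain it. It still costs $y$ at least $\Gamma$ to reach a set and at least $\Gamma+W$ to reach $s_1$. So $C(X)$ is unchanged for every $X$, which proves the second claim. \qed

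\section{Offline Source Routing}\label{app:offline}

A superscript $k$ denotes a quantity in round $k$, before the sales of that round. Cell prices never decrease, so neither do asking prices. The left side of \eqref{eq:threshold} is continuous and nondecreasing in $t$, and it vanishes at $t=0$. Since $q_v^k>0$, it follows that
\begin{equation}\label{eq:stable}
\sum_{j\in\requests_i}\lambda_j\big(\min\{t_{vi}^k,d_j(X^k)\}-2d_j(v)\big)^+\leq q_v^k,
\quad\text{with equality if }t^k_{vi}<\infty .
\end{equation}

\subsection{Payments and Charges}

The \emph{level} $a_j^k$ of request $j\in\requests_i$ is the minimum of $d_j(X^k)$ and the thresholds $t^k_{vi}$ of its candidates $v$. A \emph{copy} is created by a sale and lasts until its cell is sold again. When a copy of $i$ is created at $v$ in round $k$, we say that $j\in\requests_i$ \emph{pays} $(a_j^k-2d_j(v))^+$ for it.

This payment equals $\big(\min\{t_{vi}^k,d_j(X^k)\}-2d_j(v)\big)^+$. Indeed, if $v$ is a candidate of $j$, then $j$ voted for $v$, so $a_j^k=\min\{t^k_{vi},d_j(X^k)\}$. If $v$ is not a candidate, both expressions are zero. By \eqref{eq:stable}, the payments for a copy, weighted by the rates, add up to the price of its cell. Since a request casts one vote, it makes at most one positive payment per round.

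Fix a round $K$. The \emph{charge} $\alpha_j$ of request $j$ is $a_j^K$ plus its payments for the copies that exist at the start of round $K$. Payments for evicted copies are not counted. Empty cells have price $0$, so
\begin{equation}\label{eq:budget}
\sum_j\lambda_j\alpha_j=\sum_j\lambda_ja_j^K+\Pi^K,
\end{equation}
where $\Pi^K$ is the sum of all cell prices.

\begin{lemma}\label{lem:charge}
For each request $j$ there are a round $k(j)\leq K$ and a number $e_j\geq0$ such that
\[
\alpha_j\leq a_j^{k(j)}-e_j,\qquad\text{and}\qquad d_j(X^k)\leq e_j\ \text{ whenever }k(j)<k\leq K .
\]
In particular, $\alpha_j\leq D_j$.
\end{lemma}
\begin{proof}
If $\alpha_j$ includes no positive payment, take $k(j)=K$ and $e_j=0$. Otherwise, let the positive payments be for copies at $v_1,\ldots,v_m$, created in rounds $k_1<\cdots<k_m$, and set $k_{m+1}=K$. These copies all exist at the start of round $K$. Hence $d_j(X^k)\leq d_j(v_l)$ for $k_l<k\leq K$, and in particular $a_j^{k_{l+1}}\leq d_j(v_l)$. Therefore
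\[
\alpha_j=a_j^K+\sum_{l=1}^m\big(a_j^{k_l}-2d_j(v_l)\big)
=a_j^{k_1}+\sum_{l=1}^m\big(a_j^{k_{l+1}}-2d_j(v_l)\big)\leq a_j^{k_1}-d_j(v_1).
\]
Take $k(j)=k_1$ and $e_j=d_j(v_1)$. The last claim holds because levels never exceed $D_j$.
\end{proof}

\subsection{An Elementary Inequality}

\begin{lemma}\label{lem:scalar}
Let $0\leq g\leq L<U\leq1$, and put $h=L+2g$ and $Z=(4g-L)^+$. Then
\begin{equation}\label{eq:scalar}
2\big(U-\max\{L,\tfrac12\}\big)^+(U-g)+2\int_{\max\{U,1/2\}}^1(\tau-h)^+\,d\tau\ \geq\ U-L-\frac Z3 .
\end{equation}
\end{lemma}
\begin{proof}
Let $A=(1-h)^+$. If $\frac12\leq U\leq h$, the second term on the left equals $A^2$.

\emph{Case 1: $L>\frac12$.} If $U-g\geq\frac12$, the first term alone is at least $U-L$. Otherwise $U<\frac12+g\leq h$, and we must show that
\[
(U-L)(1-2U+2g)\leq A^2+Z/3 .
\]
The positive numbers $2(U-L)$ and $1-2U+2g$ have sum $\sigma=1-2L+2g\leq1$, so the left side is at most $\sigma^2/8$. Also $\sigma=(1-h)+(4g-L)\leq A+Z$. If $A\geq\sigma/2$, then $A^2\geq\sigma^2/4$. Otherwise $Z/3\geq\sigma/6\geq\sigma^2/8$.

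\emph{Case 2: $L\leq\frac12$.} For $U\leq\frac12$, the left side of \eqref{eq:scalar} does not depend on $U$, while the right side increases with $U$. So it suffices to treat $U\in[\frac12,1]$. There, the left side minus the right side is
\[
f(U)=M-2(1-U)(U-g)+2\int_U^1(\tau-h)^+\,d\tau,\qquad\text{where }M=L-g+\frac Z3\geq\frac{2L+g}3 .
\]
Put $s=L+g$ and $y=1-U$. Replacing $(\tau-h)^+$ by $\tau-h$ gives
\begin{equation}\label{eq:quadratic}
f(U)\geq M+y^2-2sy,\quad\text{with equality if }U\geq h .
\end{equation}
Since $g\leq L$, we have $M\geq s/2$. If $s\leq\frac12$, then \eqref{eq:quadratic} gives $f(U)\geq s/2-s^2\geq0$.

Suppose that $s>\frac12$, so that $h>\frac12$ as well. Since $y\leq\frac12<s$, the equality in \eqref{eq:quadratic} shows that $f$ is increasing for $U\geq h$. We may therefore assume that $U\leq h$. Using $M\geq\frac23h-g$ and $2(1-U)(U-g)\leq(1-g)^2/2$, we get
\[
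f(U)\geq\tfrac23h+A^2-\tfrac12-\tfrac12g^2 .
\]
If $h\geq1$, this is at least $\frac23-\frac12-\frac18>0$, because $g\leq\frac12$. If $h<1$, then $g\leq h/3$ shows that it is at least
\[
\tfrac23h+(1-h)^2-\tfrac12-\tfrac1{18}h^2=\tfrac1{18}\big((4h-3)^2+h^2\big)>0 .\qedhere
\]
\end{proof}

\subsection{Feasibility of the Charges}

\begin{lemma}\label{lem:key}
If detours are $(\theta,\kappa)$-bounded, then for every item $i$ and every $u\in V_c$,
\[
\sum_{j\in\requests_i}\lambda_j\big(\alpha_j-\beta d_j(u)\big)^+\leq q_u^K .
\]
\end{lemma}
\begin{proof}
Write $g_j=d_j(u)$ and $\gamma=(4-\kappa)^+/3$, so that $\beta=\theta+\kappa+\gamma$. Let $J=\{j\in\requests_i:\alpha_j>\beta g_j\}$, which we may assume is nonempty. For $j\in J$ and $k\leq K$, define
\[
\ell_j^k=\min\{t_{ui}^k,d_j(X^k)\},\qquad b_j^k=(\ell_j^k-2g_j)^+ .
\]
By \eqref{eq:stable} and the monotonicity of asking prices,
\begin{equation}\label{eq:bids}
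\sum_{j\in J}\lambda_jb_j^k\leq q_u^K\qquad\text{for all }k\leq K .
\end{equation}
We will choose $k$ at random so that $\mathbb{E}[b_j^k]\geq\alpha_j-\beta g_j$ for every $j\in J$. Taking expectations in \eqref{eq:bids} then proves the lemma.

\emph{Step 1: comparing two requests.} Each $j\in J$ has $g_j<\alpha_j\leq D_j$, so \eqref{eq:detour} applies at $u$ to any two members $j,j'$ of $J$. Apply it with the roles of $j$ and $j'$ exchanged, taking $v$ to be a node that attains $d_j(X^k)$ in \eqref{eq:cost}. This gives $d_{j'}(X^k)\leq\theta g_{j'}+\kappa g_j+d_j(X^k)$. Truncating both distances at $t^k_{ui}$ preserves the inequality, so
\begin{equation}\label{eq:lipschitz}
\ell_{j'}^k-\theta g_{j'}\leq\ell_j^k+\kappa g_j\qquad\text{for all }j,j'\in J,\ k\leq K .
\end{equation}

\emph{Step 2: an interval for each request.} With $k(j)$ and $e_j$ as in Lemma~\ref{lem:charge}, let
\[
L_j=\kappa g_j+e_j,\qquad U_j=\ell_j^{k(j)}-\theta g_j .
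\]
Since $\beta\geq2$, we have $d_j(X^{k(j)})\geq a_j^{k(j)}\geq\alpha_j>2g_j$. So $u$ is a candidate of $j$ in round $k(j)$, and hence $a_j^{k(j)}\leq\ell_j^{k(j)}$. Lemma~\ref{lem:charge} now gives
\begin{equation}\label{eq:excess}
0<\alpha_j-\beta g_j\leq U_j-L_j-\gamma g_j .
\end{equation}
In particular, $0\leq g_j\leq L_j<U_j$. Intervals that belong to later rounds lie lower:
\begin{equation}\label{eq:order}
k(j)<k(j')\quad\Longrightarrow\quad U_{j'}\leq L_j .
\end{equation}
To see this, apply \eqref{eq:lipschitz} with $k=k(j')$, and note that $\ell_j^k\leq d_j(X^k)\leq e_j$ by Lemma~\ref{lem:charge}.

\emph{Step 3: a random round.} Rescale all costs and prices so that $\max_{j\in J}U_j=1$. For $\tau\in[\frac12,1]$, let
\[
k_\tau=\max\{k(j'):j'\in J,\ U_{j'}\geq\tau\}.
\]
Fix $j\in J$. Applying \eqref{eq:lipschitz} in round $k_\tau$ to a request $j'$ that attains this maximum gives $\ell_j^{k_\tau}\geq\tau-\kappa g_j\geq\tau-L_j$. Thus
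\begin{equation}\label{eq:otherbid}
b_j^{k_\tau}\geq(\tau-L_j-2g_j)^+\qquad\text{for all }\tau\in[\tfrac12,1].
\end{equation}
If $L_j<\tau\leq U_j$, then $j$ takes part in the maximum, and by \eqref{eq:order} no request with a later round does. So $k_\tau=k(j)$. Since $\theta\geq1$,
\begin{equation}\label{eq:ownbid}
b_j^{k_\tau}\geq U_j+(\theta-2)g_j\geq U_j-g_j\qquad\text{if }L_j<\tau\leq U_j .
\end{equation}

Draw $\tau$ uniformly from $[\frac12,1]$. Use \eqref{eq:ownbid} for $\tau\in(L_j,U_j]$, use \eqref{eq:otherbid} for $\tau>U_j$, and use $b_j^{k_\tau}\geq0$ elsewhere. This bounds $\mathbb{E}[b_j^{k_\tau}]$ from below by the left side of \eqref{eq:scalar}, with $(g,L,U)=(g_j,L_j,U_j)$. As $L_j\geq\kappa g_j$, we have $(4g_j-L_j)^+/3\leq\gamma g_j$. Lemma~\ref{lem:scalar} and \eqref{eq:excess} therefore give
\[
\mathbb{E}[b_j^{k_\tau}]\geq U_j-L_j-\gamma g_j\geq\alpha_j-\beta g_j .\qedhere
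\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:auction}}

Let $S^k=\sum_j\lambda_ja_j^k$. A price set in round $k$ is a rate-weighted sum of payments, so it is at most $S^k\leq\Ce$.

\emph{Termination.} If some threshold of item $i$ is finite, then the node with the least threshold for $i$, ties broken by index, is elected. So every round but the last has a sale. A sale adds $\delta\mu$ to a price below $\mu$, and multiplies any other price by $1+\delta$. Each cell is thus sold $O\big(\delta^{-1}\log(2+\Ce/\mu)\big)$ times, which gives the bound on the number of rounds.

\emph{Cost.} If $C(X)=0$ there is nothing to prove. Otherwise $C(X)\geq\mu$. Let $Y$ be the maximum of $C(X)$ and all final cell prices, so that $Y\geq\mu$.

Fix any round $K$, and let $(\xi,z)$ be optimal for \eqref{eq:lp}. For $j\in\requests_i$, the bounds $\alpha_j\leq D_j$ and $z_{jv}\leq\xi_{vi}$ give
\[
\alpha_j\leq\beta\sum_vz_{jv}d_j(v)+\Big(1-\sum_vz_{jv}\Big)D_j+\sum_v\xi_{vi}\big(\alpha_j-\beta d_j(v)\big)^+ .
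\]
Multiply by $\lambda_j$ and sum over $j$. By \eqref{eq:budget}, Lemma~\ref{lem:key}, and $\sum_i\xi_{vi}\leq c_v$,
\[
S^K+\Pi^K\leq\beta\,\Cf+\sum_{v\in V_c}c_vq_v^K .
\]
The asking price $q_v^K$ exceeds the price of each cell of $v$ by at most $\delta Y$. Hence $\sum_vc_vq_v^K\leq\Pi^K+N\delta Y$, and
\[
S^K\leq\beta\,\Cf+N\delta Y\qquad\text{for every round }K .
\]
In the last round all thresholds are infinite, so $S^K=C(X)$ there. Every positive price is at most $S^K$ for the round $K$ in which it was set. Consequently $Y\leq\beta\,\Cf+N\delta Y$, and $C(X)\leq Y\leq\beta\,\Cf/(1-N\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:offline}}

Compute all values $d_j(v)$ by scanning the paths. If they are all zero, every $X$ is optimal. Otherwise, run Algorithm~\ref{alg:auction} with $\mu$ equal to the least positive value $\lambda_jd_j(v)$, and with $\delta=\varepsilon/((1+\varepsilon)N)$. Then $1/(1-N\delta)=1+\varepsilon$, so Lemma~\ref{lem:auction} gives the bound on the cost.

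The number of rounds is $O\big(N^2\varepsilon^{-1}\log(2+\Ce/\mu)\big)$, where $N\leq|V||\catalog|$. Each price arises from polynomially many additions of $\delta\mu$ and multiplications by $1+\delta$, so it has polynomially many bits. The left side of \eqref{eq:threshold} is piecewise linear in $t$, with at most $2|\requests_i|$ breakpoints, so each threshold is found in polynomial time. \qed

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

The upper bound follows from Lemma~\ref{lem:auction} by letting $\delta\to0$. For the lower bound, let $\Gamma=\theta+\kappa$ and $n\geq2$.

\emph{The instance.} For each $i\in\{1,\ldots,n\}$, create a group with a hub $h_i$ and $n$ leaves, all of capacity $1$. Add nodes $y_0,y_1,\ldots,y_n$ and $s_0$, all of capacity $0$. Node $s_0$ is the server of every item. Join each hub to its leaves, with weight $1$ from hub to leaf and $\Gamma-1$ from leaf to hub. Join each hub to $s_0$ with weight $\Gamma-1$ in both directions. With weight $0$ in both directions, join $y_0$ to all hubs and join $y_i$ to the leaves of group $i$. There are three kinds of items.
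\begin{itemize}
\item Item $i$ is requested at rate $1$ by each leaf of group $i$, over the path $(\text{leaf},h_i,s_0)$.
\item For each $i\geq1$, one \emph{blocking} item is requested by $y_i$ at rate $n\Gamma$, over the paths $(y_i,\text{leaf},h_i,s_0)$.
\item Another $n-1$ blocking items are requested by $y_0$, each at rate $n\Gamma$, over the paths $(y_0,\text{hub},s_0)$.
\end{itemize}
Each blocking item has a single request. Two distinct requests for item $i$ share only the cache $h_i$, which is at distance $1$ from both, and they have $d_j(v)\leq\Gamma$ for all $v$. So \eqref{eq:detour} holds.

\emph{Fractional cost.} Let each leaf of group $i$ store a fraction $1-1/n$ of item $i$ and a fraction $1/n$ of the item of $y_i$. Let hub $h_i$ store a fraction $1/n$ of item $i$ and of each item of $y_0$. Blocking items are then served at no cost, and each of the $n^2$ leaves pays $1/n$. Hence $\Cf\leq n$.

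\emph{Integral cost.} A blocking item that is not served at cost $0$ contributes at least $n\Gamma$. If all blocking items are served at cost $0$, they occupy at least $n-1$ hubs and at least one leaf in every group. In each of at least $n-1$ groups, some leaf then finds its item neither locally nor at its hub, and pays $\Gamma$. Hence $C^*\geq(n-1)\Gamma$. The upper bound implies that $\Cf>0$, and $C^*/\Cf\geq(1-1/n)\Gamma$, which tends to $\Gamma$.

\emph{Unrestricted routing.} For $\theta=1$, the network has asymmetry $\Gamma-1=\kappa$. Give each item the subgraph formed by its paths above and their reversals, and allow all paths in that subgraph. A leaf can now reach the other leaves of its group, but only at cost $1+\kappa=\Gamma$, which equals its cost to the server. No value $d_j(v)$ changes, so the same bounds hold. \qed

\section{Proof of Theorem~\ref{thm:online}}\label{app:online}

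The count used for request $j$ in epoch $m$ is Poisson with mean $\lambda_jT4^{m-1}$. By Chebyshev's inequality, it lies outside $1\pm1/m$ times its mean with probability at most $m^2/(\lambda_jT4^{m-1})$. These probabilities have a finite sum over $j$ and $m$. By the Borel--Cantelli lemma, almost surely all counts lie in this range for all large $m$. We work on this event.

For large $m$, every positive product of a count and a value $d_j(v)$ is at least $\mu=1$, and $N2^{-m}<1$. Condition \eqref{eq:detour} does not involve the rates, so Lemma~\ref{lem:auction} applies with the counts as rates. For a fixed instance, the auction needs $O(m2^m)$ rounds. For large $m$, it therefore ends within the $4^m$ slots of the epoch.

Let $X_m$ be its output. Both $C(X)$ and the objective of \eqref{eq:lp} are linear in the rates, with nonnegative coefficients. Under the true rates, we thus have
\[
C(X_m)\leq\frac{1+1/m}{1-1/m}\cdot\frac{\beta\,\Cf}{1-N2^{-m}} .
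\]
The right side tends to $\beta\,\Cf$. As $C$ takes finitely many values, $C(X_m)\leq\beta\,\Cf$ for all large $m$. This proves the first claim, because epoch $m+1$ uses $X_m$ with RNR routing. The cost in every slot is at most $\Ce$, so the second claim follows from the reverse Fatou lemma. \qed

\section{Hop-by-Hop and Unrestricted Routing}\label{app:other}

\subsection{Proof of Lemma~\ref{lem:unrestricted}}

Fix an item $i$, and let $\Delta(a,b)$ be the least cost of carrying an item from $b$ to $a$ within $H_i$. Then $\Delta$ satisfies the triangle inequality, and $\Delta(b,a)\leq\kappa\Delta(a,b)$.

We first check that $d_j(v)=\min\{D_j,\Delta(s,v)\}$ for $j=(i,s)$. Every prefix that ends at $v$ costs at least $\Delta(s,v)$. Conversely, if $\Delta(s,v)<D_j$, then a cheapest route from $s$ to $v$ meets no server. It extends to a member of $\pathset_j$ by returning to $s$ and continuing to a server.

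Now let $j=(i,s)$, $j'=(i,s')$, $u$, and $v$ be as in \eqref{eq:detour}. Then
\[
\Delta(s,s')\leq\Delta(s,u)+\kappa\Delta(s',u)=d_j(u)+\kappa d_{j'}(u).
\]
Moreover, $\Delta(s,v)\leq\Delta(s,s')+\Delta(s',v)$ and $D_j\leq\Delta(s,s')+D_{j'}$. Taking the smaller of these two bounds gives $d_j(v)\leq\Delta(s,s')+d_{j'}(v)$, and \eqref{eq:detour} follows with $\theta=1$. \qed

\subsection{Proof of Corollary~\ref{cor:other}}

The auction and its analysis use the paths only through $D_j$ and $d_j(v)$. In both settings, these are shortest-path distances in $G^{(i)}$ or $H_i$, truncated at $D_j$, so they can be computed without listing paths. Online, a node forwards a probe only if it improves on the least weight seen for that request in the current exchange, as in the Bellman--Ford algorithm. Part~(b) now follows from Lemma~\ref{lem:unrestricted}.

For part~(a), it remains to realize the cost $C(X)$ by hop-by-hop routing. Fix an item $i$. Let $\phi(u)=0$ if $u$ stores $i$ or is a sink of $G^{(i)}$. Otherwise, let $\phi(u)$ be the minimum of $w_{vu}+\phi(v)$ over the next hops $v$ of $u$. By induction in reverse topological order, $\phi(s)=d_j(X)$ for every request $j=(i,s)$. Let each node forward to a next hop that attains its minimum, and let nodes that store $i$ choose arbitrarily. This choice does not depend on the source, and it serves every request $j$ at cost $d_j(X)$. \qed

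\end{document}
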